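# The Price of Sharp Calibration in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) needs intervals for the objective that are *calibrated* along the query sequence and as *sharp* as possible, although the kernel is unknown and the queries are adaptive. We determine the optimal width, up to logarithmic factors, for families of stationary kernels of any spectral shape. Suppose that $T$ evaluations are spent in $J$ runs of repeated queries. The optimal mean width $W$ satisfies
$$TW^2\approx\min\{g,J\}+\min\{G,\sqrt J\},$$
where $g$ is a balanced information gain of the true kernel and $G$ is its largest value over the family. For unrestricted acquisition rules ($J=T$), no hyperparameter learning improves on constant-width intervals tuned to the worst kernel, even when the objective is zero. For rules that repeat their queries, we calibrate any surrogate on every bounded objective. Coupled with a rarely switching GP-UCB, this gives the width of a forecaster that knows the kernel, together with the usual regret bound.

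## 1 Introduction

A Gaussian process (GP) surrogate guides BO through its uncertainty, and that uncertainty depends on hyperparameters fitted to the algorithm's own observations. Sinaga, Martinelli, Turpeinen and Kaski [1] proposed a principle for this fit: make the intervals as narrow as possible while keeping their long-run coverage along the trajectory. Their method, OSCBO, implements the principle by constrained online learning.

How narrow can such intervals be? The constraint in OSCBO concerns the noisy observation $y_t$. Once the surrogate's error is well below the noise level, an interval that allows for noise alone satisfies it, whatever uncertainty is reported about the objective. The informative target is the other notion introduced in [1, Section 4], long-run coverage of the *function value* $f(x_t)$. In [1] it is guaranteed when the kernel is known, or when $f$ has bounded norm under every candidate kernel.

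We study the case in which only one unknown candidate needs to fit $f$. For non-adaptive designs, classical theory is encouraging. A model with $G$ degrees of freedom has total squared estimation error of order $G$, but a departure of squared size $\sqrt G$ can already be detected. Intervals can therefore shrink when a simpler model fits. We show that adaptive queries remove this gap for every stationary kernel, and that repeating queries restores it.

**Contributions.**

- **Conceptual:** Under adaptive sampling, testing a surrogate is as hard as learning the objective (Theorem 4.1).
- **Methodological:** A statistic built from repeated queries gives function-level calibration for any surrogate, without smoothness assumptions or knowledge of the exact noise variance (Theorem 6.1).
- **Theoretical:** We find the optimal width for every number of runs (Theorem 6.3). A rarely switching GP-UCB attains the known-kernel width (Corollary 6.4), whereas low regret alone does not permit this (Proposition 6.5).

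## 2 Related Work

**BO with unknown hyperparameters.** Regret under unknown lengthscales or smoothness is studied in [2, 3, 4], and under estimated covariance parameters in [5]. Conformal and recalibration methods [6, 7, 8] allow shifted or adaptive data, but they cover $y_t$. We ask for the optimal width of intervals that cover $f(x_t)$.

**Adaptive confidence sets.** For fixed or i.i.d. designs, the square-root gap between testing and estimation permits partial adaptation of confidence balls [9, 10, 11] and of bands with average coverage [12]. Closest to our method are Lee and Barber [13]. They use repeated covariates to obtain distribution-free width of order $J^{1/4}/\sqrt T$, plus the error of a pretrained predictor, for i.i.d. data on $J$ points. In our setting the points are adaptive, and the predictor keeps learning from the observations used to check it. De Boi and Van Soom [14] study what a fixed GP design can test and leave the sequential case open.

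**Inference under adaptive sampling.** Adaptivity can inflate the error at a single point or coordinate [15, 16, 17]. Those results concern a known model, whereas ours concern average coverage with an unknown one. We borrow the repetition schedule and its regret analysis from Calandriello et al. [18], and the analysis of Bayesian mixtures from [19, 20]. The intermediate value step in our lower bound is reminiscent of defensive forecasting [21].

## 3 Preliminaries

### 3.1 Kernels and Information Gain

Let $\mathcal X=[0,1]^d$ and $T\ge3$. We observe $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t$ is $1$-sub-Gaussian given everything determined before $y_t$. Lower bounds use independent $\mathcal N(0,1)$ noise. The regret is $R_T=\sum_t(\max f-f(x_t))$.

Fix $B\ge1$, and let $\mathcal B(k)$ be the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of $k$. The constants $c,C>0$ depend only on $d$ and $B$, and also on $\nu$ in Matérn examples. With $K$ the Gram matrix, define
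$$\gamma_T(k)=\sup_{x_1,\dots,x_T}\tfrac12\log\det(I+K),\qquad g_T(k)=\min_{\lambda\ge1}\{\lambda+\gamma_T(k/\lambda)\}.$$
We call $g_T$ the *balanced information gain*. Since $\gamma_T(k)/\lambda\le\gamma_T(k/\lambda)\le T/(2\lambda)$ when $k(x,x)=1$,
$$2\sqrt{\gamma_T(k)}\le g_T(k)\le\min\{1+\gamma_T(k),\tfrac32\sqrt T\}.\tag{1}$$

**Assumption 3.1.** Each candidate has the form $k_\theta(x,x')=\int e^{i\omega\cdot(x-x')}d\Lambda_\theta(\omega)$ for a symmetric probability measure $\Lambda_\theta$. For some $F\ge T$, every $\Lambda_\theta$ gives mass at most $1/T$ to $\{\|\omega\|_\infty>F\}$. The family has a $T^{-2}$-net of finite size $N$ in the supremum norm.

Write $\ell=\log F$ and $G_T=\sup_\theta g_T(k_\theta)$. For squared exponential and Matérn-$\nu$ families with polynomially bounded lengthscales and inverse lengthscales, $\ell$ and $\log N$ are $O(\log T)$. Lemma A.1 then gives the following values.

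| Kernel with lengthscale $\theta\le1$ | $g_T$, up to logarithmic factors |
|---|---|
| Squared exponential | $\min\{\theta^{-d},\sqrt T\}$ |
| Matérn-$\nu$ | $\min\{(T\theta^{-2\nu})^{d/(2\nu+2d)},\sqrt T\}$ |

### 3.2 Function-Level Calibration and Sharpness

An *acquisition rule* works in *runs*. Using the past, it announces a point and a number $n\ge1$, and then evaluates that point $n$ times. The run lengths sum to $T$. Let $J_t$ be the number of runs started by round $t$. A *$J$-run rule* has $J_T\le J$, so every sequential rule is a $T$-run rule.

A *forecaster* sees the past and the announcement, and outputs an interval $I_t$ before $y_t$ is revealed. Its coverage and mean width are
$$\hat p_T=\frac1T\sum_{t=1}^T\mathbb 1[f(x_t)\in I_t],\qquad W_T=\frac1T\sum_{t=1}^T|I_t|.$$
Fix $\delta\in(0,\frac12]$ and $\eta\in(0,\frac14]$, and put $L=\log(8T^2/\eta)$. Under a given rule, the forecaster is *calibrated* on a class if $\mathbb P_f(\hat p_T\ge1-\delta)\ge1-\eta$ for every $f$ in the class.

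## 4 A Testing Lens on Sharpness and Calibration

A calibrated forecaster can use narrow intervals only after ruling out objectives that they would miss. The first theorem shows how large an error can escape every test.

**Theorem 4.1 (Hidden error).** Let $k$ satisfy Assumption 3.1. There is an integer $M(k)\ge\max\{1,c\,g_T(k)/\ell^{2d+2}\}$ with the following property. For every function $f_0$ and all positive integers $J\le T$ and $M\le\min\{M(k),J\}$, there are a deterministic $J$-run rule and a prior $\Pi$ on $f$ such that:

1. $\Pi(\|f-f_0\|_k>\frac12)\le\frac1{32}$.
2. Every forecaster satisfies $\mathbb P_\Pi\big(\hat p_T\ge\frac12\text{ and }W_T<c\sqrt{M/T}\big)\le\frac1{32}$.
3. If $M\le\sqrt J$, the laws of the data under $\Pi$ and under $f_0$ are within $\frac1{32}$ in total variation.

*Proof sketch.* A narrow frequency band carries a polylogarithmic fraction of the information gain. From it we build a Gaussian prior whose functions oscillate along $M$ segments. The rule visits the segments in turn and queries a point where the posterior mean of $f-f_0$ almost vanishes. The posterior variance there remains of order $M/T$. The observations thus have almost the mean predicted by $f_0$, and their extra variance is too small to detect. See Appendices A.1–A.3.

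Take $J=T$ and apply part 2 to narrow intervals centered at $f_0(x_t)$. With probability at least $31/32$, the undetectable departure satisfies $\sum_t(f-f_0)(x_t)^2\ge c\,g_T(k)/\ell^{2d+2}$. By Lemma 6.2 below, this is, up to logarithmic factors, the total error of learning $f$ from scratch.

## 5 Calibration by Repeated Queries

Let any surrogate supply predictions $\mu_t\in[-B,B]$ before $y_t$ is observed. Its errors $D_t=f(x_t)-\mu_t$ and their total $E_T=\sum_tD_t^2$ are not observable. We estimate the total and convert the estimate into intervals.

### 5.1 An Error Certificate

Call a round *audited* if it is not the last of its run. For a completed run, number its rounds $1,\dots,n$ and compute
$$\sum_{i<n}(y_i-\mu_i)(\bar y_{>i}-\mu_i),\qquad \bar y_{>i}=\frac1{n-i}\sum_{b>i}y_b.\tag{2}$$
The two factors use disjoint observations, all made after $\mu_i$ was chosen. Each term is therefore unbiased for $D_i^2$, even if the surrogate is refitted within the run.

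At the end of round $t$, let $Z_t$ be the sum of (2) over completed runs. If a run is unfinished, let $O_t=\sum_i(\bar y-\mu_i)^2$ over its observed rounds, where $\bar y$ is their mean. Otherwise let $O_t=0$. The certificate is
$$\hat A_t=2Z_t+2O_t+28L^{3/2}\sqrt{J_t},\qquad \hat A_0=0.$$

### 5.2 From the Certificate to Intervals

**Algorithm 1.** At round $t$:

1. If $t$ is audited, let $U_t$ be the least power of two that is at least $4B^2+\max_{s<t}\hat A_s$. Let $n_t$ count the audited rounds $s\le t$ with $U_s=U_t$. Output $I_t=\mu_t\pm\sqrt{2U_t/(\delta n_t)}$.
2. If $t$ ends a run of length at least two, output $I_t=I_{t-1}$.
3. If $t$ is a run of length one, output $I_t=\{\mu_t\}$.

### 5.3 Coupling with BO

Choose a working kernel $k_0$ satisfying Assumption 3.1. Let $m$ and $\sigma^2$ be its current GP posterior mean and variance, with noise parameter one. Set
$$\beta^{1/2}=B+\sqrt{2\gamma_T(k_0)+2\log(1/\eta)}.$$
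Following [18], *lazy GP-UCB* selects $x\in\arg\max(m+\beta^{1/2}\sigma)$ and evaluates it $\lceil1/\sigma^2(x)\rceil+1$ times, or until the horizon.

## 6 Theoretical Analysis

We first analyze Algorithm 1, then combine it with Theorem 4.1 to obtain the optimal width, and finally return to regret.

### 6.1 Calibration of an Arbitrary Surrogate

**Theorem 6.1.** For every $f$ with $|f|\le B$, every surrogate and every acquisition rule, Algorithm 1 satisfies the following with probability at least $1-\eta$. For all $t$, the number of misses up to round $t$ is at most $\delta t$ plus the number of runs of length one. Moreover,
$$W_T\le C\sqrt{\frac{E_T+L^{3/2}\sqrt{J_T}}{\delta T}}.$$

*Proof sketch.* The error of (2) is a martingale. Hardy's inequality bounds its variance by the surrogate's error plus a logarithmic amount per run. Hence $\hat A_t$ bounds the audited error, with additive slack of order $\sqrt{J_t}$. Every miss uses up a definite share of that bound. See Appendix A.4.

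The next lemma supplies a suitable surrogate by a standard mixture argument.

**Lemma 6.2.** Under Assumption 3.1 there is a surrogate such that, for every rule, every $\theta$ and every $f\in\mathcal B(k_\theta)$, with probability at least $1-\eta$,
$$E_T\le C\big(\min\{g_T(k_\theta),\,J_T\log T\}+\log(NT/\eta)\big).$$

### 6.2 The Optimal Width

**Theorem 6.3 (Main theorem).** Suppose Assumption 3.1 holds. Let $1\le J\le T$ and define
$$H_\theta=\min\{g_T(k_\theta),J\}+\min\{G_T,\sqrt J\}.$$

**(a)** There is a forecaster such that, for every $J$-run rule, every $\theta$ and every $f\in\mathcal B(k_\theta)$, with probability at least $1-\eta$,
$$\hat p_T\ge1-\delta\qquad\text{and}\qquad W_T\le\frac C\delta\sqrt{\frac{L^{3/2}H_\theta+\log N}{T}}.$$

**(b)** For every $\theta$ there is a deterministic $J$-run rule with the following property. Every forecaster calibrated on $\bigcup_{\theta'}\mathcal B(k_{\theta'})$ under this rule satisfies, for some $f\in\mathcal B(k_\theta)$,
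$$\mathbb P_f\Big(W_T\ge\frac{c}{\ell^{d+1}}\sqrt{\frac{H_\theta}{T}}\Big)\ge\frac12.$$
The forecaster may know the rule. If $H_\theta$ is replaced by its second term, one can take $f=0$.

*Proof sketch.* Part (a) uses Algorithm 1 or constant-width intervals, whichever has the better bound. Part (b) applies Theorem 4.1 to $k_\theta$ and to the most complex kernel. See Appendix A.6.

A forecaster told $\theta$ faces the same formula with $G_T=g_T(k_\theta)$. Up to logarithmic factors and the term $\log N$, not knowing the kernel is therefore free exactly when
$$G_T\lesssim g_T(k_\theta)\qquad\text{or}\qquad J\lesssim g_T(k_\theta)^2.$$
At $J=T$, inequality (1) gives $H_\theta\asymp G_T$ for every $\theta$, so no adaptation is possible.

For example, take squared exponential kernels with $\theta\in[T^{-1/(2d)},1]$ and an objective in $\mathcal B(k_1)$. The optimal total width $TW_T$ is $\tilde\Theta(\sqrt T\,J^{1/4})$. It ranges from $\sqrt T$ for polylogarithmically many runs to $T^{3/4}$ for unrestricted rules.

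### 6.3 Regret, Calibration and Sharpness Together

**Corollary 6.4.** Run lazy GP-UCB, and apply Algorithm 1 to the surrogate of Lemma 6.2. For every $f$ with $|f|\le B$ and every $\theta$, the following hold with probability at least $1-3\eta$:

1. $\hat p_T\ge1-\delta-1/T$.
2. If $f\in\mathcal B(k_\theta)$, then $\delta TW_T^2\le C\big(g_T(k_\theta)+\log N+L^{3/2}\sqrt{1+\gamma_T(k_0)}\big)$.
3. If $f\in\mathcal B(k_0)$, then $R_T\le2\sqrt{3\beta T(1+3\gamma_T(k_0))}$.

By (1), part 2 gives width $\tilde O(\sqrt{g_T(k_\theta)/T})$ whenever $\gamma_T(k_0)\le\gamma_T(k_\theta)$. Choosing the candidate with least information gain as $k_0$ achieves this for all $\theta$. Under the assumption of [1], that $f$ lies in every candidate ball, the same choice has regret $\tilde O(\gamma_T(k_\theta)\sqrt T)$ for every $\theta$. Calibration survives even if every candidate is wrong.

The lower bound also applies to some rules that optimize well.

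**Proposition 6.5.** Let $k_0(x,x')=e^{-|x-x'|^2/2}$. Let $k$ be a Matérn-$\nu$ kernel with lengthscale $1/q$, where $q$ is the largest power of two with $q^{2d}\le T$. For large $T$ there is a rule such that:

1. For every $f\in\mathcal B(k_0)$, $R_T=\tilde O(\sqrt T)$ with probability at least $1-2/T$.
2. Every forecaster calibrated on $\mathcal B(k)$ has $W_T\ge cT^{-1/4}$ at $f=0$, with probability at least $\frac12$.

Lazy GP-UCB has the same regret rate on $\mathcal B(k_0)$. It admits width $\tilde O(T^{-1/2})$ there, with calibration on all bounded functions.

## 7 Discussion

Whether sharpness subject to calibration is attainable depends on the acquisition rule. A guarantee for all rules forces the width of the worst kernel, however the hyperparameters are learned. Repeating queries removes this cost, and it does so for neural or pretrained surrogates as well as for GPs.

The results have limits. The logarithmic gap grows with $d$, and the dependence on $\delta$ is not optimized. The lower bounds use specially constructed rules, so the optimal width along ordinary GP-UCB remains open. Finally, coverage at the queried points does not imply optimism at the maximizer, which is why the regret bound still needs $f\in\mathcal B(k_0)$.

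## A Proofs

Appendices A.1–A.3 prove the lower bound, A.4–A.5 prove the upper bounds, and A.6–A.8 combine them.

### A.1 Information Gain and the Spectrum

Fix a kernel $k$ satisfying Assumption 3.1, with spectral measure $\Lambda$. Let $\Lambda_F$ be its restriction to $\{\|\omega\|_\infty\le F\}$. Partition $\mathbb R^d$ into unit lattice cubes $Q$, and for $\lambda\ge1$ put
$$S(\lambda)=\sum_Q\min\{1,T\Lambda_F(Q)/\lambda\}.$$
Rescale $\Lambda_F$ on each cube so that the cube's mass equals its summand. The resulting measure $\tilde\Lambda$ has total mass $S(\lambda)$, gives each lattice cube mass at most one, and satisfies $\tilde\Lambda\le(T/\lambda)\Lambda$.

We use the following estimate twice. Suppose a finite measure $\rho$ gives mass at most $\alpha$ to every unit cube, and $|\chi|\le1$. For independent $z,z'$ uniform on $[0,\frac12]^d$, expanding the square gives
$$\mathbb E\Big|\int\chi(\omega)e^{i\omega\cdot(z-z')}d\rho\Big|^2\le\iint\prod_{a=1}^d\min\Big\{1,\frac{16}{(\omega_a-\omega'_a)^2}\Big\}d\rho\,d\rho\le C\alpha\,\rho(\mathbb R^d).\tag{3}$$

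**Lemma A.1.** For $\lambda\ge1$, $\;cS(\lambda)\le2\gamma_T(k/\lambda)\le C\ell^{d+1}S(\lambda)+1$.

*Proof.* The map $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive semidefinite Hermitian matrices, and is at most $\operatorname{tr}X$. Write
$$K=K_{\rm tail}+\sum_QK_Q,\qquad K_Q=\int_Qv_\omega v_\omega^*\,d\Lambda_F,\qquad v_\omega=(e^{i\omega\cdot x_t})_{t\le T}.$$
Then $\operatorname{tr}K_{\rm tail}\le1$ and $\operatorname{tr}K_Q=T\Lambda_F(Q)$.

Conjugating $K_Q$ by a diagonal unitary matrix centers $Q$ at zero, so that $|\omega\cdot x_t|\le d/2$. Taylor expansion to degree $O(\log T)$ gives $v_\omega=v'_\omega+v''_\omega$, with every entry of $v''_\omega$ at most $1/T$ in modulus. The vectors $v'_\omega$ lie in a common space of dimension at most $C\ell^d$, and $|v'_\omega|^2\le4T$. Since $vv^*\preceq2v'v'^*+2v''v''^*$,
$$\log\det(I+K_Q/\lambda)\le C\ell^d\log(1+8T)+2\le C\ell^{d+1}.$$
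Using this or the trace bound for each cube proves the upper bound.

For the lower bound, draw $x_1,\dots,x_T$ independently and uniformly from $[0,\frac12]^d$. Put $X=T^{-1}\int v_\omega v_\omega^*\,d\tilde\Lambda\preceq K/\lambda$. Then $\operatorname{tr}X=S(\lambda)\le T$, and (3) gives $\mathbb E\operatorname{tr}X^2\le S(\lambda)^2/T+CS(\lambda)\le CS(\lambda)$. Now use $\log\det(I+X)\ge s\operatorname{tr}X-\frac{s^2}2\operatorname{tr}X^2$ with a small constant $s\le1$. ∎

For the table in Section 3.1, the Gaussian spectral density gives $S(\lambda)=\tilde\Theta(\min\{\theta^{-d},T/\lambda\})$. The Matérn density, proportional to $\theta^d(2\nu+\theta^2|\omega|^2)^{-\nu-d/2}$, gives $S(\lambda)\asymp\min\{T/\lambda,(T\theta^{-2\nu}/\lambda)^{d/(2\nu+d)}\}$. Minimizing $\lambda+S(\lambda)$ gives the entries.

### A.2 Every Stationary Kernel Contains Probes

A *system of $M$ probes* with constant $C_0$ consists of closed segments $P_1,\dots,P_M\subset\mathcal X$ and continuous functions $\psi_1,\dots,\psi_M:\mathcal X\to\mathbb R^2$ such that:

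- **(P1)** The squared RKHS norms of the two components of $\psi_j$ sum to at most $C_0T/M^2$.
- **(P2)** $|\psi_i|\ge\frac12$ on $P_i$.
- **(P3)** The matrix $b_{ij}=\sup_{P_i}|\psi_j|^2$ has all row and column sums at most $2$.
- **(P4)** For every $i$ and all $u_1,\dots,u_M\in\mathbb R^2$,
$$\min_{x\in P_i}\Big|\sum_j\langle u_j,\psi_j(x)\rangle\Big|\le M^{-3/2}\sum_j|u_j|.$$

Every nonempty subcollection is again a system of probes.

**Lemma A.2.** The kernel $k$ has a system of $M(k)\ge\max\{1,c\,g_T(k)/\ell^{2d+2}\}$ probes with $C_0=1$.

*Proof.* Write $g=g_T(k)$. A single point $P_1=\{x\}$ with $\psi_1=(k(\cdot,x),0)$ is a system. We may therefore assume $g\ge C'\ell^{2d+2}$ for a large constant $C'$.

**Choosing a band.** Put $\lambda=g/2$, so that $1\le\lambda\le\sqrt T$. By the definition of $g$, we have $\gamma_T(k/\lambda)\ge g/2$. Lemma A.1 gives $S(\lambda)\ge cg/\ell^{d+1}$.

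Let $r=\lceil\ell\rceil$ and $\kappa=1/(2\pi r)$. The region $\{\|\omega\|_\infty<2\pi r\}$ has $\tilde\Lambda$-mass at most $C\ell^d\le S(\lambda)/2$. The rest of the support is covered by $C\ell^2$ slabs of the form
$$\{\omega:\pm\omega_a\in[\omega_0,(1+\kappa)\omega_0]\},\qquad\omega_0\ge2\pi r.$$
One slab has mass $V\ge cg/\ell^{d+3}$. Relabeling coordinates and using the symmetry of $\Lambda$, we may take $a=1$ and the positive sign.

Let $\Lambda_*$ be the normalized restriction of $\tilde\Lambda$ to this slab. It gives mass at most $C/V$ to every unit cube, and $d\Lambda_*/d\Lambda\le T/(\lambda V)$. Set $M=\lfloor c_1\min\{V,\lambda\}\rfloor$ for a small constant $c_1\le1$. Since $2d+2\ge d+3$, a large $C'$ ensures $M\ge\max\{1,cg/\ell^{d+3}\}$.

Let $h=\pi/\omega_0$ and $\phi(x)=\int e^{i\omega\cdot x}d\Lambda_*$. For points $z_j\in[0,\frac12]^d$ chosen below, define
$$P_j=z_j+[0,rh]e_1,\qquad\psi_j(x)=\big(\operatorname{Re}\phi(x-z_j),\operatorname{Im}\phi(x-z_j)\big).$$
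Since $rh\le\frac12$, the segments lie in $\mathcal X$.

**(P1).** The sum of squared norms is at most $\int(d\Lambda_*/d\Lambda)^2d\Lambda\le T/(\lambda V)\le T/M^2$.

**(P2).** For $s\in[0,rh]$ and $\omega$ in the slab, $0\le(\omega_1-\omega_0)s\le\frac12$. Hence $|\phi(se_1)|\ge\cos\frac12>\frac12$.

**(P4).** On the slab, $|1+e^{i\omega_1h}|/2\le\pi\kappa/2\le\frac14$. For every $z$,
$$\Big|2^{-r}\sum_{n=0}^r\binom rn\phi(z+nhe_1)\Big|=\Big|\int e^{i\omega\cdot z}\Big(\frac{1+e^{i\omega_1h}}2\Big)^rd\Lambda_*\Big|\le4^{-r}\le\frac1T\le M^{-3/2}.$$
So the real function $\sum_j\langle u_j,\psi_j\rangle$ has a weighted average over $P_i$ of modulus at most $M^{-3/2}\sum_j|u_j|$. By the intermediate value theorem, it attains this average on $P_i$.

**(P3).** Draw $2M$ independent uniform points $z_j$. Put $\chi(\omega)=(\omega_1-\omega_0)/(\kappa\omega_0)$, which lies in $[0,1]$ on the slab. Expanding $e^{i(\omega_1-\omega_0)s}$ gives
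$$\sqrt{b_{ij}}\le\sum_{n\ge0}\frac{2^{-n}}{n!}\Big|\int\chi^ne^{i\omega\cdot(z_i-z_j)}d\Lambda_*\Big|.$$
By (3) and Minkowski's inequality, $\mathbb Eb_{ij}\le C/V$ for $i\ne j$. For small $c_1$, each sum $\sum_{j\ne i}(b_{ij}+b_{ji})$ thus has mean at most $\frac12$. By Markov's inequality, in some realization at least $M$ of these sums are at most one. Keep $M$ such indices. Since $b_{ii}\le1$, (P3) follows. ∎

### A.3 Proof of Theorem 4.1

We prove the three claims for any system of $M\le J$ probes, with $c$ depending on $C_0$. Lemma A.2 then gives the theorem. Subtracting $f_0(x_t)$ from the observations and the intervals, assume $f_0=0$.

**The prior.** Let $a=\min\{2^{-10},1/(128C_0)\}$ and $\tau^2=aM/T$. Draw
$$f=\sum_{j=1}^M\langle\xi_j,\psi_j\rangle,\qquad\xi_j\sim\mathcal N(0,\tau^2I_2)\text{ independently}.$$
By (P1), $\mathbb E\|f\|_k^2\le aC_0\le1/128$. Markov's inequality proves part 1.

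**The rule.** Split the horizon into $J$ runs of fixed lengths at most $2T/J$. The runs visit $P_1,\dots,P_M$ cyclically. A run on $P_i$ queries the first point of that segment which minimizes the modulus of the current posterior mean of $f$. Each segment is used in at most $2J/M$ runs, hence in at most $4T/M$ rounds.

The queries are functions of past observations. The posterior of $(\xi_j)_j$ is therefore the usual Gaussian linear-model posterior.

**Part 2.** Suppose round $t$ uses $P_i$. Given the past and all $\xi_j$ with $j\ne i$, the precision of $\xi_i$ is
$$\tau^{-2}I+\sum_{s<t}\psi_i(x_s)\psi_i(x_s)^\top\preceq(\tau^{-2}+8T/M)I\preceq2\tau^{-2}I,$$
by (P3). Conditioning reduces Gaussian variance, so (P2) gives $\operatorname{Var}(f(x_t)\mid\text{past})\ge\tau^2/8$.

Call $I_t$ *narrow* if $|I_t|\le\tau/256$. The conditional density of $f(x_t)$ is at most $2/\tau$, so a narrow interval covers with conditional probability at most $1/128$. By Markov's inequality, with probability at least $31/32$, fewer than $T/4$ rounds have a narrow interval that covers. On this event, $\hat p_T\ge\frac12$ forces at least $T/4$ intervals not to be narrow. Then $W_T\ge\tau/1024$.

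**Part 3.** Consider a run of length $n$. Let $m$ and $v$ be the posterior mean and variance at its point when it starts. Under $\Pi$, its observations have conditional law $\mathcal N(m\mathbf 1,I+v\mathbf 1\mathbf 1^\top)$. The Kullback–Leibler divergence from $\mathcal N(0,I)$ is
$$\tfrac12\big(nm^2+nv-\log(1+nv)\big)\le\tfrac12nm^2+\tfrac14n^2v^2.$$

By (P3), $v\le2\tau^2$. The posterior means $u_j$ of $\xi_j$ satisfy $\mathbb E_\Pi|u_j|^2\le2\tau^2$. By (P4) and Cauchy–Schwarz,
$$\mathbb E_\Pi m^2\le M^{-2}\sum_j\mathbb E_\Pi|u_j|^2\le2\tau^2/M.$$
The run lengths sum to $T$, and their squares sum to at most $2T^2/J$. By the chain rule, the total divergence is at most
$$\frac{T\tau^2}M+\frac{2T^2\tau^4}J=a+\frac{2a^2M^2}J\le2a.$$
Pinsker's inequality bounds the total variation by $\sqrt a\le1/32$. ∎

### A.4 Proof of Theorem 6.1

**Decomposition.** Index a run by $1,\dots,n$. Substituting $y_i=f(x)+\epsilon_i$ shows that (2) equals
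$$\sum_{i<n}D_i^2+\sum_{b=1}^n(c_b+\zeta_b)\epsilon_b,$$
where
$$c_b=D_b\mathbb 1[b<n]+\sum_{i<b}\frac{D_i}{n-i},\qquad\zeta_b=\sum_{i<b}\frac{\epsilon_i}{n-i}.$$
Both coefficients are predictable, because $n$ is announced in advance. The dual form of Hardy's inequality states that $\sum_m(\sum_{j\ge m}w_j/j)^2\le4\sum_jw_j^2$. With $j=n-i$, it gives $\sum_bc_b^2\le9\sum_{i<n}D_i^2$.

**Concentration.** The variance proxy of $\zeta_b$ is at most $2/(n-b+1)$. Take a union bound over starting rounds and positions. Outside an event of probability $4T^2e^{-L}$, every run and position $b$ satisfy
$$\Big(\sum_{i\le b}\epsilon_i\Big)^2\le2bL,\qquad\zeta_b^2\le\frac{4L}{n-b+1}.\tag{4}$$
In particular, $\sum_b\zeta_b^2\le4L(1+\log T)\le4L^2$ in each run.

For predictable $w_t$ and fixed $s>0$, Ville's inequality gives, with probability at least $1-2e^{-L}$,
$$\Big|\sum_{t'\le t}w_{t'}\epsilon_{t'}\Big|\le\frac s2\sum_{t'\le t}w_{t'}^2+\frac Ls\qquad\text{for all }t.$$
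Apply this to the coefficients $c_b$ with $s=1/9$. Apply it also to $\zeta_b$ with $s=(Lj)^{-1/2}$, for each $j\le T$. The total failure probability is at most $8T^2e^{-L}=\eta$. We work on the complementary event.

**The certificate.** Let $A_t$ be the sum of $D_s^2$ over audited rounds $s\le t$. Write $A_t=A'_t+A''_t$, for the completed runs and the unfinished run respectively. Put $h_t=L^{3/2}\sqrt{J_t}$. Evaluating the martingale bounds at the end of the last completed run, with $j=J_t$, gives
$$|Z_t-A'_t|\le\tfrac12A'_t+9L+3h_t\le\tfrac12A'_t+12h_t.$$
Hence $A'_t\le2Z_t+24h_t\le3A'_t+48h_t$.

For the unfinished run, (4) gives $A''_t\le2O_t+4L$ and $O_t\le2A''_t+4L$. Combining the two parts,
$$A_t\le\hat A_t\le4A_t+60h_t.\tag{5}$$

**Coverage.** At an audited round $s$, we have $A_s\le\hat A_{s-1}+4B^2\le U_s$. Fix $t$ and a level $U$, and suppose that $n$ audited rounds up to $t$ have this level. Their squared errors sum to at most $U$. Each miss among them has squared error above $2U/(\delta n)$, so there are at most $\delta n/2$ misses.

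Summing over levels gives at most $\delta t/2$ audited misses. A miss in step 2 of Algorithm 1 repeats the audited miss just before it. This proves the coverage claim.

**Width.** Let $n_U$ be the final number of audited rounds at level $U$. Step 2 at most doubles the total width. Therefore
$$\sum_t|I_t|\le8\sum_U\sqrt{2Un_U/\delta}\le16\sqrt{TU_{\max}/\delta},$$
by Cauchy–Schwarz and $\sum_UU\le2U_{\max}$. By (5), $U_{\max}\le2(4B^2+4E_T+60h_T)$. ∎

### A.5 Proof of Lemma 6.2

Define a prior on sequences $(u_t)$ as the uniform mixture of the following $NT+1$ centered Gaussian laws, each with covariance $2\Sigma$:

- For each kernel in the net, with Gram matrix $K'$, and each $\lambda\in\{1,\dots,T\}$, take $\Sigma=(K'+I/T)/\lambda$.
- Take $\Sigma_{st}=\mathbb 1[s\text{ and }t\text{ are in the same run}]$.

The law of $u_1,\dots,u_t$ is known before $y_t$. Reweight it by $\exp(-\frac14\sum_{s<t}(y_s-u_s)^2)$. Let $\mu_t$ be the mean of $\bar u_t$ under the reweighted law, where $\bar u_t$ is $u_t$ clipped to $[-B,B]$. Put
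$$\Phi_t=\mathbb E_u\exp\Big(-\tfrac14\sum_{s\le t}\big[(y_s-u_s)^2-\epsilon_s^2\big]\Big).$$

Write $\Delta=f(x_t)-u_t$ and $\bar\Delta=f(x_t)-\bar u_t$, so that $|\bar\Delta|\le\min\{|\Delta|,2B\}$. Sub-Gaussianity gives
$$\mathbb E_{\epsilon_t}e^{-\Delta^2/4-\Delta\epsilon_t/2}\le e^{-\Delta^2/8}\le1-c\bar\Delta^2.$$
By Jensen's inequality, $\mathbb E[\Phi_t\mid\text{past}]\le\Phi_{t-1}e^{-cD_t^2}$. Hence $\mathbb E[\Phi_Te^{cE_T}]\le1$. With probability at least $1-\eta$,
$$cE_T\le\log(1/\eta)-\log\Phi_T.$$
Gaussian integration shows that, for every component,
$$-\log\Phi_T\le\log(NT+1)+\tfrac12\log\det(I+\Sigma)+\tfrac14\big(y^\top(I+\Sigma)^{-1}y-|\epsilon|^2\big).\tag{6}$$

For the net kernel nearest to $k_\theta$, we have $K\preceq K'+I/T\preceq K+2I/T$. The determinant term in (6) is then at most $\gamma_T(k_\theta/\lambda)+1$. The ridge regression identity gives
$$y^\top(I+\Sigma)^{-1}y\le\min_{f'}\Big\{\sum_t(y_t-f'(x_t))^2+\lambda\|f'\|_{k_\theta}^2\Big\}\le|\epsilon|^2+\lambda B^2.$$
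Rounding the minimizer in $g_T(k_\theta)$ up to an integer gives the first bound.

For the last component, the determinant term is at most $\frac12J_T\log(1+T)$. The same identity, with one coefficient per run, bounds the quadratic form by $|\epsilon|^2+J_TB^2$. This gives the second bound. ∎

### A.6 Proof of Theorem 6.3

**(a)** Use the surrogate of Lemma 6.2.

Suppose first that $\sqrt J\le G_T$ and $J\le\delta T/2$. Run Algorithm 1 with parameters $\delta/2$ and $\eta/2$. Theorem 6.1 gives at most $\delta T/2+J\le\delta T$ misses. Combined with Lemma 6.2 at level $\eta/2$, it gives the stated width.

Otherwise, (1) implies $G_T\le C\delta^{-1/2}\min\{G_T,\sqrt J\}$. Lemma 6.2 gives $E_T\le\bar E:=C(G_T+\log(NT/\eta))$ with probability at least $1-\eta$. The intervals $\mu_t\pm\sqrt{\bar E/(\delta T)}$ then miss at most $\delta T$ times and have the stated width.

**(b)** Apply Theorem 4.1 with $f_0=0$ to a kernel $k$ of the family. Calibration and parts 1 and 2 give
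$$\mathbb P_\Pi\big(f\in\mathcal B(k),\ W_T\ge c\sqrt{M/T}\big)\ge\tfrac34-\tfrac2{32}.\tag{7}$$

First take $k=k_\theta$ and $M=\min\{M(k),J\}$. By (7), some $f\in\mathcal B(k_\theta)$ has $W_T\ge c\sqrt{M/T}$ with probability at least $\frac12$.

Next take $k$ with $g_T(k)\ge G_T/2$ and $M=\min\{M(k),\lfloor\sqrt J\rfloor\}$. Part 3 transfers the width bound in (7) to $f=0$, with probability at least $\frac34-\frac3{32}>\frac12$.

Choose the rule that corresponds to the larger term of $H_\theta$. ∎

### A.7 Proof of Corollary 6.4

Every run satisfies $n\sigma^2(x)\le3$. Every run except possibly the last also satisfies $n\ge2$ and $n\sigma^2(x)\ge1$. Such a run increases $\frac12\log\det(I+K)$ by $\frac12\log(1+n\sigma^2(x))\ge\frac12\log2$. Hence $J_T\le1+3\gamma_T(k_0)$ for every $f$. Parts 1 and 2 now follow from Theorem 6.1 and Lemma 6.2.

If $f\in\mathcal B(k_0)$, then with probability at least $1-\eta$ we have $|f-m|\le\beta^{1/2}\sigma$ at all points and all rounds up to $T$ [22, Theorem 3.11]. By optimism, a run of length $n$ has regret at most $2n\beta^{1/2}\sigma(x)\le2\sqrt{3\beta n}$. Cauchy–Schwarz gives $R_T\le2\sqrt{3\beta TJ_T}$. ∎

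### A.8 Proof of Proposition 6.5

**Probes.** Choose a smooth $\psi:\mathbb R^d\to\mathbb R^2$, compactly supported in $(0,1)^d$, which traces half of the unit circle along a segment. Place a rescaled copy in each of the $M=q^d$ grid cubes of side $1/q$. Note that $2^{-d}\sqrt T\le M\le\sqrt T$.

By scaling, the RKHS norms under $k$ are bounded by a constant, which gives (P1). Properties (P2) and (P3) hold because the supports are disjoint. The minimum in (P4) is zero. Thus Appendix A.3 applies with $J=T$.

**Ordering.** For $f\in\mathcal B(k_0)$, the spectral representation bounds all $n$th directional derivatives by $B\sqrt{2^nn!}$. So $f$ is within $1/T$ of a polynomial $f_n$ of degree $n=O(\log T)$. Markov's polynomial inequality gives $\|\partial_af_n\|_\infty\le2n^2\|f_n\|_\infty$.

Let $p$ be the least power of two with $p\ge4dn^2$. For large $T$ it divides $q$. On the grid cube of side $1/p$ containing a maximizer of $|f_n|$, we have $|f|\ge\|f\|_\infty/2-2/T$. Order the probes so that every $p^d$ consecutive rounds visit all cubes of side $1/p$.

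**The rule.** Let $\mu_t$ and $\bar E=\tilde O(1)$ be the surrogate and error bound of Lemma 6.2 for the family $\{k_0\}$, with $\eta=1/T$. Follow the rule of Appendix A.3 until $\sum_{s\le t}\mu_s^2>\bar E$. Then switch to a fresh lazy GP-UCB with kernel $k_0$ and $\eta=1/T$.

**Regret.** Suppose the error bound holds and the switching condition has not been met by round $t$. Then
$$\lfloor t/p^d\rfloor\big(\|f\|_\infty/2-2/T\big)_+^2\le\sum_{s\le t}f(x_s)^2\le4\bar E.$$
The regret so far is therefore at most $2t\|f\|_\infty=\tilde O(\sqrt T)$. The switching round costs at most $2B$. The remaining regret is $\tilde O(\sqrt T)$ with probability at least $1-1/T$, by Appendix A.7.

**Width.** Couple this rule with the one that never switches. They produce the same data and intervals unless the switching condition is met. That event has probability at most $1/T$ under $f=0$, and hence at most $1/T+1/32$ under $\Pi$.

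Repeat the argument of Appendix A.6(b), subtracting these two probabilities. At $f=0$, it gives $W_T\ge c\sqrt{M/T}\ge c'T^{-1/4}$ with probability at least $\frac34-\frac4{32}-\frac2T\ge\frac12$. ∎
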